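\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\bbH}{\mathbb{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\frA}{\mathfrak{A}}
\newcommand{\frW}{\mathfrak{W}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\Etest}{E_{\mathrm{test}}}
\newcommand{\nn}[1]{\|#1\|_{(2)}}

\title{Dyson Equation beyond Gaussian Equivalence\\ and Spectra of Nonlinear Random Matrices}
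\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper introduces a Dyson equation for self-adjoint random matrices whose entries are polynomials of bounded degree in Gaussian variables. No independence, symmetry, linearization or Gaussian equivalence is assumed. Besides normalization, the only hypothesis is that the randomness is spread over many entries. We prove existence, uniqueness and stability of the solution, and we show that it gives an anisotropic global law and the whole limiting spectrum, outliers included. We also obtain a matrix chaos inequality with the exact leading term. An approximation theorem in operator norm extends the theory to Lipschitz matrix functions of a Gaussian vector. In the application, it gives the test error of random features ridge regression under arbitrary dependence between neurons and samples.
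\end{abstract}

\section{Introduction}

Exact predictions for high-dimensional learning models usually come from a deterministic equivalent for a resolvent. The matrices produced by neural networks are nonlinear functions of the underlying randomness, and their analysis typically has two steps. One first finds a linearization whose blocks behave as if they were jointly Gaussian. One then solves the Dyson equation determined by the covariance of these blocks.

Latourelle-Vigeant and Paquette~\cite{LP} developed the second step for correlated blocks, and used it to prove, under a boundedness assumption, a conjecture of Louart, Liao and Couillet~\cite{LLC} on the test error of random features regression. Their matrix \(L=L(g)\) may be a nonlinear function of a Gaussian vector. However, it must obey a Gaussian equivalence principle, in the form of an approximate Stein identity, as well as a stability condition. Both have to be checked model by model.

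Gaussian equivalence is a real restriction. The product of two independent normalized Gaussian matrices has the same covariance as a single one, but different singular values. For this product a linearization is evident. Once entrywise nonlinearities, masks and shared weights are present, there may be no evident linearization. This leads to the question studied here: is there one equation, written down directly from \(L\), which describes its spectrum whether or not Gaussian equivalence holds?

\subsection{Main Contributions}

We show that there is such an equation. It reads
\[
    \bigl(H-z\Lambda+\Phi(M)^{-1}\bigr)M=I.
\]
Here \(H\) is the block Hankel matrix of the Hermite coefficients of \(L\), \(\Lambda\) is the projection on the first block, and \(\Phi\) is an explicit linear map which does not depend on the model. For a Gaussian matrix it reduces to the usual Dyson equation.

The map \(\Phi\) does not preserve positivity, so the standard fixed-point theory does not apply. We nevertheless prove existence, uniqueness and stability (Theorem~\ref{thm:properties}). Our main result is that the solution gives both the anisotropic global law and the set of all limit points of the eigenvalues (Theorem~\ref{thm:law}). A key step is a formula for the largest eigenvalue of a matrix chaos (Theorem~\ref{thm:edge}). The general bounds of~\cite{BLNvH} determine the norm of such a matrix only up to a factor depending on the degree. Finally, we show that Lipschitz random matrices are close in operator norm to polynomial ones (Theorem~\ref{thm:lipschitz}), and we deduce a formula for the test error with dependent features (Theorem~\ref{thm:test}).

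\subsection{Notation}

We write \(\bbH\) for the upper half-plane, and \(\|\cdot\|\), \(\|\cdot\|_F\), \(\|\cdot\|_*\) for the spectral, Frobenius and nuclear norms. The trace \(\tr\) is not normalized. Constants \(C\) may change from line to line. Objects depend implicitly on the dimension \(\ell\), and limits are taken as \(\ell\to\infty\). A sequence \(v\geq0\) is \emph{negligible} if \(v(\log \ell)^k\to0\) for every \(k\).

Throughout, \(g\) is a standard Gaussian vector in \(\R^\gamma\), where \(\gamma\) depends on \(\ell\). A \emph{tensor} has a row index, a column index, and finitely many \emph{legs} ranging over \(\{1,\dots,\gamma\}\). A \emph{flattening} is a matrix obtained by splitting these indices into two groups.

\subsection{Organization}

Section~\ref{sec:main} states the results and Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:operators} develops the operator calculus and proves the formula for the largest eigenvalue. Section~\ref{sec:properties} treats the equation, Section~\ref{sec:law} the anisotropic law and the spectrum, and Section~\ref{sec:lipschitz} Lipschitz matrices and the test error. Section~\ref{sec:conclusion} concludes. Preliminary results are collected in Appendix~\ref{sec:prelim}.

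\section{Main Results}\label{sec:main}

\subsection{Dyson Equation on Hermite Space}

Let \(L=L(g)\) be a self-adjoint \(\ell\times\ell\) matrix whose entries are polynomials of degree at most \(q\), where \(q\geq1\) is fixed. Its Hermite coefficients are the tensors \(T_k=\E\nabla^kL\). The tensor \(T_k\) is symmetric in its \(k\) legs and vanishes for \(k>q\).

Let \(\calE=\bigoplus_{r\geq0}\calE_r\) be the Wiener chaos decomposition of the space of square-integrable \(\C^\ell\)-valued functions of \(g\). We call \(r\) the \emph{level}. The map \(u\mapsto\E\nabla^ru/\sqrt{r!}\) identifies \(\calE_r\) isometrically with \(\C^\ell\otimes\Sym^r(\C^\gamma)\). Let \(\Pi_r\) be the projection on \(\calE_r\), and write \(B_{r,s}=\Pi_rB\Pi_s\). We set
\[
    \Lambda=\Pi_0,\qquad \Lambda^\perp=I-\Lambda,\qquad \Pi=\Pi_{\leq q}.
\]

The model enters only through the self-adjoint block Hankel matrix
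\[
    H_{r,s}=\frac{T_{r+s}}{\sqrt{r!\,s!}},
\]
in which \(r\) legs are grouped with the row index and \(s\) legs with the column index. Next, let \(a_c=\partial_c\) and \(a_c^*=g_c-\partial_c\), and put \(\J(B)=\sum_ca_c^*Ba_c\). In blocks,
\[
    \J(B)_{r+1,s+1}=\sqrt{(r+1)(s+1)}\,\Sym\,(B_{r,s}\otimes I_\gamma)\,\Sym ,
\]
where \(\Sym\) is symmetrization. Define
\[
    \Phi=\mathrm{id}-e^{-\J}=\sum_{j\geq1}\frac{(-1)^{j-1}}{j!}\J^j .
\]
The block \(\Phi(B)_{r,s}\) depends only on the blocks \(B_{r-j,s-j}\) with \(j\geq1\). Hence \(\Phi\) acts by truncation on matrices over \(\calE_{\leq D}\), with norm bounded in terms of \(D\) alone, and \(\Lambda\Phi(B)=\Phi(B)\Lambda=0\).

The \emph{Hermite--Dyson equation (HDE)} for a matrix \(M\) on \(\calE_{\leq q}\) is
\begin{equation}\label{eq:HDE}
    \bigl(H-z\Lambda+\Phi(M)^{-1}\bigr)M=I .
\end{equation}
The inverse of \(\Phi(M)\) is taken on \(\calE_1\oplus\dots\oplus\calE_q\) and extended by zero to \(\calE_0\).

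\subsection{Assumptions and Main Properties}

We use the parameters of~\cite{BLNvH}. For a tensor \(T\), let \(\sigma(T)\) be the largest norm of a flattening which separates the row index from the column index. Let \(v(T)\) be the largest norm of a flattening in which one group is a nonempty set of legs and the other contains all remaining indices. If there are no legs, \(v(T)=0\). Put \(\sigma(L)=\max_k\sigma(T_k)\) and \(v(L)=\max_kv(T_k)\).

\begin{enumerate}
    \item[(C1)] \emph{Boundedness.} \(\sigma(L)\) is bounded.
    \item[(C2)] \emph{Spread.} \(v(L)\) is negligible.
\end{enumerate}

Condition (C1) is a normalization. For a Gaussian matrix, \(v(L)^2\) is the norm of the covariance matrix of the entries. In mean-field models \(v(L)\) is typically of order \(\ell^{-1/2}\). Condition (C2) excludes examples such as a diagonal Gaussian matrix, for which the Dyson equation is already false when \(q=1\). There is no restriction on \(\gamma\).

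\begin{theorem}[Main Properties]\label{thm:properties}
    Assume (C1) and (C2). For every \(\epsilon>0\) and all sufficiently large \(\ell\), there is a unique analytic function \(M\) on \(\{\Im z>\epsilon\}\) which solves~\eqref{eq:HDE} and satisfies \(M(i\eta)\to0\) as \(\eta\to\infty\). For each fixed \(z\in\bbH\) and all large \(\ell\), we have \(\Im M(z)\succ0\), and the stability operator
    \[
        B\mapsto B-M\Phi(M)^{-1}\,\Phi(B)\,\Phi(M)^{-1}M
    \]
    has an inverse bounded uniformly in \(\ell\), for the norm induced by the spectral norm.
\end{theorem}

\subsection{Anisotropic Global Law and Spectrum}

We regard a random matrix as a multiplication operator on \(\calE\). Its \((0,0)\) block is then its expectation.

\begin{theorem}[Anisotropic Law and Spectrum]\label{thm:law}
    Assume (C1) and (C2).
    \begin{enumerate}
        \item[(i)] For every \(z\in\bbH\), \(\|\Pi(L-z)^{-1}\Pi-M(z)\|\to0\). For deterministic \(U\) with \(\|U\|_*\leq1\),
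        \[
            \tr\bigl(U((L-z)^{-1}-M_{0,0}(z))\bigr)\to0\quad\text{almost surely.}
        \]
        \item[(ii)] Almost surely, \(\|L\|\) is bounded, and the set of limit points of eigenvalues of \(L\) is a deterministic compact set \(\Sigma\). An open interval \(\mathcal I\) is disjoint from \(\Sigma\) if and only if
        \begin{equation}\label{eq:gap}
            \lim_{\eta\downarrow0}\ \limsup_{\ell\to\infty}\ \max_{r<q}\|\Im M_{r,r}(x+i\eta)\|=0\quad\text{locally uniformly in }x\in\mathcal I .
        \end{equation}
    \end{enumerate}
\end{theorem}

The theorem also holds along every subsequence. Thus the spectrum converges in Hausdorff distance whenever the support described by~\eqref{eq:gap} does not depend on the subsequence.

Part (ii) rests on a nonasymptotic result. Define
\[
    \lambda_Q(L)=\max\bigl\{\E[u^*Lu]\,:\,u\in\calE_{\leq Q},\ \E\|u\|^2=1\bigr\}.
\]
This is the largest eigenvalue of the explicit deterministic matrix \(e^{\J}(H)\), truncated at level \(Q\).

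\begin{theorem}[Sharp Matrix Chaos Inequality]\label{thm:edge}
    For all \(q,Q\geq1\) there are constants \(C_q\) and \(C_{q,Q}\) with the following property. If \(\ell\geq2\), \(\sigma(L)\leq1\) and \(v(L)\leq(2\log\ell)^{-C_{q,Q}}\), then
    \[
        \bbP\bigl(|\lmax(L)-\lambda_Q(L)|>C_qQ^{-2}\bigr)\leq\ell^{-2}.
    \]
\end{theorem}

The degree \(Q\) needed for a given accuracy does not depend on the dimension. In comparison, the moment method uses degrees of order \(\log\ell\). We illustrate the equation in low degree.

\subsubsection{Linear and Quadratic Matrices}

If \(L=A_0+\sum_cg_cA_c\), then \(\Phi(M)=M_{0,0}\otimes I_\gamma\). Taking a Schur complement in~\eqref{eq:HDE} gives the usual equation \(M_{0,0}^{-1}=A_0-z-\sum_cA_cM_{0,0}A_c\).

Now let \(L=A_0+\frac12\sum_{c,d}T_{cd}(g_cg_d-\delta_{cd})\) with \(T_{cd}=T_{dc}\), and view \(T=(T_{cd})\) as a matrix on \(\C^\ell\otimes\C^\gamma\). By uniqueness, \(M_{r,s}=0\) when \(r+s\) is odd. Write \(M_0\) for \(M_{0,0}\) and for its tensor products with identities. Then \(\Phi(M)_{1,1}=M_0\) and \(\Phi(M)_{2,2}=2\Sym(M_{1,1}\otimes I_\gamma)\Sym-M_0\), and the HDE becomes
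\begin{equation}\label{eq:quadratic}
    M_{1,1}=(M_0^{-1}+T)^{-1},\qquad
    M_0^{-1}=A_0-z-\tr_\gamma(TM_{1,1}T)+\tfrac12\tr_\gamma(TM_0T),
\end{equation}
where \(\tr_\gamma\) is the partial trace. The prediction of Gaussian equivalence is obtained by replacing \(M_{1,1}\) with \(M_0\).

The higher blocks are needed in~\eqref{eq:gap}. For \(L=gg^\top/\ell\) with \(\gamma=\ell\), the eigenvalue near \(1\) is invisible in the limit of \(M_0\), but it appears as a pole in the limit of \(M_{1,1}\).

\subsubsection{Masked Covariance Matrices}

Let \(Z\) be an \(\ell\times N\) standard Gaussian matrix, with \(1/N\) negligible. Let \(S\) be any real symmetric mask with zero diagonal, \(|S_{ij}|\leq1\) and \(\sum_j|S_{ij}|\leq CN\). The entrywise product \(L=S\circ ZZ^\top/N\) has \(\sigma(L)=O(1)\) and \(v(L)=O(N^{-1/2})\).

For each \(k\), the matrix \(T\) acts as \(S/N\) on the span of the vectors \(e_i\otimes e_{(i,k)}\). On the orthogonal complement of these spans, it exchanges \(e_i\otimes e_{(j,k)}\) and \(e_j\otimes e_{(i,k)}\) with weight \(S_{ij}/N\). The contribution of this complement cancels the last term of~\eqref{eq:quadratic} up to \(O(N^{-2})\). Hence \(M_0=\operatorname{diag}(m_i)\), with
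\[
    -\frac1{m_i}=z+\frac1N\bigl[S\,(M_0^{-1}+S/N)^{-1}S\bigr]_{ii}+O(N^{-2}).
\]
By Theorem~\ref{thm:law}, the limiting spectrum is read off from \(M_0\) and \((M_0^{-1}+S/N)^{-1}\), for every such mask.

\subsubsection{Loss of Positivity}

Take \(\ell=\gamma=1\) and \(L=(g^2-1)/2\). The solution of~\eqref{eq:quadratic} near infinity has formal second, third and fourth moments \(\frac12\), \(1\) and \(\frac32\). These violate the Cauchy--Schwarz inequality, so the solution is not a Stieltjes transform. The positivity in Theorem~\ref{thm:properties} therefore comes from (C2), and not from the form of the equation.

\subsection{Lipschitz Random Matrices}

We now drop the assumption that the self-adjoint matrix \(L(g)\) is polynomial. Let \(L_k\) be its component in the \(k\)th Wiener chaos.

\begin{enumerate}
    \item[(C3)] \emph{Lipschitz design.} The Lipschitz constant of \(g\mapsto L(g)\) in Frobenius norm is negligible, and \(\gamma\leq\ell^{O(1)}\). For a constant \(K\), \(\|\E L\|\leq K\) and \(\|\sum_c(\partial_cL)^2\|\leq K^2\) almost everywhere.
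\end{enumerate}

The last bound is automatic if \(L\) is \(K\ell^{-1/2}\)-Lipschitz. Indeed, for a unit vector \(u\), the map \(h\mapsto(\partial_hL)u\) then has rank at most \(\ell\) and norm at most \(K\ell^{-1/2}\).

\begin{theorem}[Polynomial Approximation in Operator Norm]\label{thm:lipschitz}
    For every \(\epsilon>0\) there are an integer \(q\) and real numbers \(c_0,\dots,c_q\), depending only on \(\epsilon\), with the following property. If \(L\) satisfies (C3), then \(L^\epsilon=\sum_{k\leq q}c_kL_k\) satisfies (C1) and (C2), and
    \[
        \limsup_{\ell\to\infty}\|L-L^\epsilon\|\leq K\epsilon\quad\text{almost surely.}
    \]
    Moreover, \(\lim_{Q\to\infty}\limsup_{\ell\to\infty}|\lmax(L)-\lambda_Q(L)|=0\) almost surely.
\end{theorem}

Consequently, the HDE for \(L^\epsilon\) gives the limiting spectrum of \(L\) within \(K\epsilon\), and its anisotropic law within \(K\epsilon(\Im z)^{-2}\).

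\subsection{Empirical Test Error with Dependent Features}

Let \(A\in\R^{n_{\mathrm{train}}\times d}\) and \(\hat A\in\R^{n_{\mathrm{test}}\times d}\) be training and test features, with all three dimensions of order \(n\). Let \(y,\hat y\) be deterministic labels of bounded norm, and fix \(\delta>0\). As in~\cite{LP}, the test error of ridge regression is
\[
    \Etest=\|\hat y-\hat AA^\top(AA^\top+\delta I)^{-1}y\|^2 .
\]
Assume that \((A,\hat A)\) is an \(O(n^{-1/2})\)-Lipschitz function, in Frobenius norm, of polynomially many standard Gaussian variables, and that \(\|\E A\|\) and \(\|\E\hat A\|\) are bounded. Neither the rows nor the columns need to be independent.

Apply the multipliers of Theorem~\ref{thm:lipschitz} to obtain \(A^\epsilon\) and \(\hat A^\epsilon\). For \(s\in[0,1]\), put
\[
    L^{(s)}=\begin{bmatrix}0&0&A^\epsilon\\0&0&\sqrt s\,\hat A^\epsilon\\ (A^\epsilon)^\top&\sqrt s\,(\hat A^\epsilon)^\top&0\end{bmatrix},\qquad
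    y_s=\begin{bmatrix}y\\\sqrt s\,\hat y\\0\end{bmatrix}.
\]
Let \(M^{(s)}\) solve the HDE for \(L^{(s)}\), and define \(F(s)=-i\sqrt\delta\,y_s^\top M^{(s)}_{0,0}(i\sqrt\delta)\,y_s\).

\begin{theorem}\label{thm:test}
    There is a constant \(C\) such that, for all \(s,\epsilon\in(0,1]\), almost surely
    \[
        \limsup_{n\to\infty}\left|\Etest-\frac{F(s)-F(0)}{s}\right|\leq C(s+\epsilon).
    \]
\end{theorem}

\section{Related Work}\label{sec:related}

\subsection{Dyson Equation and Gaussian Equivalence}

Existence and uniqueness for Dyson equations with a positivity-preserving superoperator are due to~\cite{HRS}, and stability for correlated matrices is studied in~\cite{AEK}. Linearization extends the method to noncommutative polynomials in given random matrices~\cite{HT,EKN}, and~\cite{LP} allows the blocks to be correlated. In all these works the equation is built from a covariance.

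Comparisons of the whole spectrum with that of a Gaussian matrix are known for sums of independent matrices~\cite{BvH}, and for nonlinear entries with exponentially decaying dependence~\cite{BDM}. For sample covariance matrices with independent columns, there are anisotropic local laws under weak hypotheses on each column~\cite{FMPW,MM}. Those laws are finer than ours where they apply. Our results assume no independent pieces, and include matrices for which the Gaussian comparison is false.

\subsection{Sharp Matrix Concentration}

For \(q=1\), the anisotropic law and the location of the spectrum follow from the intrinsic freeness theory of Bandeira, Boedihardjo and van Handel~\cite{BBvH} and its two-sided version~\cite{BCSvH}. The principle that a small \(v\) suppresses crossings comes from~\cite{BBvH}, building on Tropp~\cite{Tropp}. Lemma~\ref{lem:crossing} below is a form of it.

For matrix chaoses, Bandeira, Lucca, Nizi\'c-Nikolac and van Handel~\cite{BLNvH} iterate the linear inequalities, following~\cite{HP}. For homogeneous square-free chaoses with small \(v\), they show that the norm is of order \(\sigma\) up to a factor depending on \(q\). They also announce extensions to more general models. To our knowledge, the exact leading term and a closed equation for the spectrum were not known in this generality for \(q\geq2\).

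\subsection{Origins of the Method}

Creation and annihilation operators were used for norm formulas in free probability by Lehner~\cite{Lehner}. Our map \(\Phi\) imitates the shift on a full Fock space, familiar from Toeplitz algebras~\cite{Pimsner}. With \(C=\Phi(M)-z^{-1}\Lambda\), the HDE reads \(M=C-CHM\). This has the form of the Ornstein--Zernike relation with the Percus--Yevick closure~\cite{PY,Stell}, which sums noncrossing Mayer graphs in the theory of liquids.

Proposition~\ref{prop:levels} uses the IMS localization formula~\cite{CFKS}. The proof of Theorem~\ref{thm:lipschitz} uses the Maurey--Pisier rotation argument~\cite{Pisier86}, and follows Pisier's idea of controlling chaos expansions through analyticity of a semigroup~\cite{Pisier82}.

\section{Operators on Hermite Space}\label{sec:operators}

\subsection{General Properties}

A tensor has \emph{type} \((r,s)\) if \(r\) of its legs are declared left legs and the other \(s\) are declared right legs. We then write \(\|T\|\) for the norm of the flattening which groups the left legs with the row and the right legs with the column. Define
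\[
    W(T)=\sum T_{c_1\dots c_r;\,d_1\dots d_s}\,a^*_{c_1}\cdots a^*_{c_r}\,a_{d_1}\cdots a_{d_s}.
\]
The only nonzero blocks of this operator are
\begin{equation}\label{eq:blocks}
    W(T)_{r+j,s+j}=\frac{\sqrt{(r+j)!\,(s+j)!}}{j!}\,\Sym\,(T\otimes I_\gamma^{\otimes j})\,\Sym,\qquad j\geq0 .
\end{equation}
Their norms are at most \((r+j)^{r/2}(s+j)^{s/2}\|T\|\). Formula~\eqref{eq:blocks} shows that \(W(T)\) is obtained by applying \(e^{\J}\) to its lowest block. Therefore \(\Phi\) deletes that block:
\begin{equation}\label{eq:delete}
    \Phi(W(T))=\Pi_{>r}W(T)=W(T)\Pi_{>s}.
\end{equation}

We have \(g_c=a_c+a_c^*\), and Hermite polynomials are normally ordered products~\cite{Janson}. Hence multiplication by \(L\) is
\begin{equation}\label{eq:multiplication}
    L=\sum_{r+s\leq q}\frac{1}{r!\,s!}W(T_{r+s})=e^{\J}(H),
\end{equation}
where \(T_{r+s}\) is given type \((r,s)\). In particular, \(\Phi(L)=L-H\) and \(\Phi(I)=\Lambda^\perp\).

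The relations \([a_c,a_d^*]=\delta_{cd}\) give Wick's formula
\begin{equation}\label{eq:wick}
    W(T)W(T')=\sum_\pi W(T\cdot_\pi T').
\end{equation}
Here \(\pi\) runs over the partial matchings between the right legs of \(T\) and the left legs of \(T'\). In \(T\cdot_\pi T'\), the matrices are multiplied, matched legs are contracted, and all other legs keep their side. Call \(\pi\) \emph{maximal} if it exhausts the right legs of \(T\) or the left legs of \(T'\). If the types are \((r,s)\) and \((r',s')\), a maximal matching leaves exactly \(r+(r'-s)_+\) left legs.

\begin{lemma}\label{lem:crossing}
    If \(\pi\) is not maximal, then \(\|T\cdot_\pi T'\|\leq v(T)v(T')\).
\end{lemma}

\begin{proof}
    Let \(i\) collect the row and left legs of \(T\), let \(j\) collect the column and right legs of \(T'\), and let \(m\) collect all contracted indices. Let \(b\) denote the unmatched right legs of \(T\), and \(c\) the unmatched left legs of \(T'\). Both sets are nonempty. For unit vectors \(\alpha,\beta\),
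    \[
        \langle\alpha,(T\cdot_\pi T')\beta\rangle=\sum_{i,m,j}\Bigl(\sum_bT_{i,m,b}\,\beta_{j,b}\Bigr)\Bigl(\sum_c\bar\alpha_{i,c}\,T'_{m,j,c}\Bigr).
    \]
    As functions of \((i,m,j)\), the two factors have Euclidean norms at most \(v(T)\) and \(v(T')\). Apply the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Reduction to Low Levels}

In this subsection, \(Y=Y^*\) is a sum of at most \(m\) operators \(W(T)\), where each \(T\) has at most \(q\) legs, \(\sigma(T)\leq1\) and \(v(T)\leq v\). We write \(Y_{\leq N}\) for the compression of \(Y\) to \(\calE_{\leq N}\), and \(Y_{(d)}\) for the sum of the terms with \(r-s=d\). Fix \(Q\geq1\). For \(n\in\mathbb Z\), let \(Y^{[n]}\) be the compression to the levels \(n,\dots,n+Q-1\), with \(\Pi_r=0\) for \(r<0\).

\begin{lemma}\label{lem:window}
    For \(\epsilon\in(0,1]\) there is \(C_*=C_*(m,q,Q,\epsilon)\) such that, if \(N\geq2\) and \(v\leq N^{-C_*}\), then
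    \[
        \|Y^{[n]}\|\leq\|Y_{\leq Q+q}\|+\epsilon\qquad\text{for all }n\leq N.
    \]
\end{lemma}

\begin{proof}
    Constants \(C\) depend only on \(m,q,Q\). For \(0\leq i,j<Q\) we define operators \(Z^k_{ij}\) recursively. Set \(Z^0_{ij}=\delta_{ij}I\). To obtain \(Z^{k+1}_{ij}\), expand \(\sum_{0\leq i'<Q}Z^k_{ii'}Y_{(i'-j)}\) by~\eqref{eq:wick} and keep the maximal matchings. These operators do not depend on \(n\).

    By induction, \(Z^k_{ij}\) is a sum of at most \(C^k\) operators \(W(U)\), where \(U\) has a type \((r,s)\) and
    \[
        r-s=i-j,\qquad r\leq i+q,\qquad\sigma(U)\leq1,\qquad v(U)\leq v .
    \]
    Indeed, the last two bounds follow from Lemma~\ref{lem:chain}. When a term of \(Z^k_{ii'}\) is multiplied by a term of type \((r',s')\), the new number of left legs is \(\max(r,\,i-i'+r')\leq i+q\). So the number of legs stays bounded, and each step multiplies the number of terms by at most \(C\).

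    Put \(Z^k[n]=\sum_{i,j}\Pi_{n+i}Z^k_{ij}\Pi_{n+j}\). Lemma~\ref{lem:crossing} and~\eqref{eq:blocks} give
    \(\|Z^k[n]Y^{[n]}-Z^{k+1}[n]\|\leq C^kN^Cv^2\) for \(n\leq\max(N,q)\). Telescoping,
    \begin{equation}\label{eq:telescope}
        \|(Y^{[n]})^k-Z^k[n]\|\leq C^kN^Cv^2\max(1,\|Y^{[n]}\|)^k .
    \end{equation}

    The nonzero blocks of \(e^{-\J}(Z^k_{ij})\) are at positions \((n'+i,n'+j)\) with \(n'\leq q\). They are computed from the blocks of \(Z^k_{ij}\) at such positions, by a map of norm at most \(C\). Applying \(e^{\J}\) and using~\eqref{eq:blocks}, we get
    \begin{equation}\label{eq:lift}
        \|Z^k[n]\|\leq N^C\max_{n'\leq q}\|Z^k[n']\|.
    \end{equation}
    The factor \(N^C\) does not depend on \(k\).

    Let \(\lambda=\|Y^{[n]}\|\) and \(\mu=\|Y_{\leq Q+q}\|\). Then \(\mu\leq C\), and \(\|Y^{[n']}\|\leq\mu\) for \(n'\leq q\). Since \(Y^{[n]}\) is self-adjoint, \eqref{eq:telescope} and~\eqref{eq:lift} yield
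    \[
        \lambda^k\leq N^C\mu^k+C^kN^Cv^2\max(1,\lambda)^k .
    \]
    If \(\lambda>\mu+\epsilon\), division by \(\lambda^k\) gives \(1\leq N^C(1-\epsilon/C)^k+(C/\epsilon)^kN^Cv^2\). Choose \(k\) of order \(\epsilon^{-1}\log N\) so that the first term is less than \(1/2\). The second is then less than \(1/2\) if \(C_*\) is large, which is a contradiction.
\end{proof}

\begin{proposition}\label{prop:levels}
    There are \(K_0=K_0(m,q)\) and \(C_*=C_*(m,q,Q)\) such that, if \(N\geq2\) and \(v\leq N^{-C_*}\), then
    \[
        \|Y_{\leq N}\|\leq K_0,\qquad\lmax(Y_{\leq N})\leq\lmax(Y_{\leq Q})+K_0Q^{-2}.
    \]
\end{proposition}

\begin{proof}
    Apply Lemma~\ref{lem:window} to \(Y+\|Y_{\leq Q+q}\|I\) with \(\epsilon=Q^{-2}\). This gives
    \(\lmax(Y^{[n]})\leq\lmax(Y_{\leq Q+q})+Q^{-2}\) for \(-Q<n\leq N\).

    Let \(\chi(i)=\sqrt{2/(Q+1)}\,\sin(\pi(i+1)/(Q+1))\) for \(0\leq i<Q\), and \(\chi(i)=0\) otherwise. Then \(\sum_i\chi(i)^2=1\), and \(\theta_d=\sum_i\chi(i)\chi(i+d)\) satisfies
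    \[
        1-\theta_d=\tfrac12\sum_i(\chi(i+d)-\chi(i))^2\leq\frac{\pi^2d^2}{2Q^2}.
    \]
    For a unit vector \(u\in\calE_{\leq N}\), put \(u_n=\sum_i\chi(i)\Pi_{n+i}u\). Then
    \[
        \sum_n\|u_n\|^2=1,\qquad\sum_n\langle u_n,Yu_n\rangle=\sum_{|d|\leq q}\theta_d\langle u,Y_{(d)}u\rangle .
    \]
    The operator \(Y_{(d)}\) is a single block diagonal of \(Y\), so \(|\langle u,Y_{(d)}u\rangle|\leq\|Y_{\leq N}\|\). Hence
    \[
        \lmax(Y_{\leq N})\leq\lmax(Y_{\leq Q+q})+Q^{-2}+10q^3Q^{-2}\|Y_{\leq N}\|.
    \]
    Using this for \(\pm Y\) with \(Q=\lceil5q^{3/2}\rceil\) bounds \(\|Y_{\leq N}\|\) in terms of \(m\) and \(q\). For \(Q>2q\), the second assertion follows on replacing \(Q\) by \(Q-q\). For \(Q\leq2q\), it follows by increasing \(K_0\).
\end{proof}

\subsection{Largest Eigenvalue}

Let \(J_L(g)\) be the \(\ell^2\times\gamma\) Jacobian matrix of \(L\).

\begin{lemma}\label{lem:concentration}
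    Let \(p\geq\log\ell\) be a positive integer. Then \((\E\|J_L\|^{2p})^{1/2p}\leq C_qp^{q/2}v(L)\). If \(\varphi\) is \(1\)-Lipschitz in Frobenius norm, then
    \[
        \|\varphi(L)-\E\varphi(L)\|_{L^{2p}}\leq C_qp^qv(L).
    \]
\end{lemma}

\begin{proof}
    The Hermite coefficients of \(J_L\) have \(\sigma\) at most \(v(L)\). Formulas~\eqref{eq:blocks} and~\eqref{eq:multiplication} hold for rectangular matrices too. They show that multiplication by \(J_L\) or \(J_L^*\) has norm at most \(C_qp^{q/2}v(L)\) on levels up to \(2pq\). Write \(\E\tr(J_LJ_L^*)^p=\sum_i\langle e_i,(J_LJ_L^*)^pe_i\rangle\), where the \(e_i\) are \(\ell^2\) unit vectors at level zero. This proves the first bound. The second follows from~\eqref{eq:poincare}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:edge}]
    By~\eqref{eq:multiplication}, Proposition~\ref{prop:levels} applies to \(L\), with \(K_0=K_0(q)\geq1\). Take \(p=\lceil CK_0Q^2\log\ell\rceil\) and \(N=pq\). Its hypothesis holds if \(C_{q,Q}\) is large. Let \(\mu=\lmax(L_{\leq N})\). Multiplication by \(L\) raises the level by at most \(q\), so
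    \[
        \E\tr(L+K_0)^{2p}=\sum_{i=1}^\ell\|(L_{\leq N}+K_0)^pe_i\|^2\leq\ell(\mu+K_0)^{2p}.
    \]
    By Markov's inequality, \(\lmax(L)\leq\mu+Q^{-2}\leq\lambda_Q(L)+(K_0+1)Q^{-2}\) with probability at least \(1-\ell^{-3}\).

    Conversely, let \(u\) attain \(\lambda_Q(L)\). By~\eqref{eq:hyper},
    \[
        \lambda_Q(L)\leq\E[\lmax(L)\|u\|^2]\leq\E\lmax(L)+3^Q\operatorname{Var}(\lmax(L))^{1/2}.
    \]
    For \(p'=\lceil2\log\ell\rceil\), Lemma~\ref{lem:concentration} bounds the \(L^{2p'}\) norm of \(\lmax(L)-\E\lmax(L)\) by \(3^{-Q}Q^{-2}\). Thus \(\lmax(L)\geq\lambda_Q(L)-2Q^{-2}\) with probability at least \(1-\ell^{-4}\).
\end{proof}

\section{Properties of the Dyson Equation}\label{sec:properties}

We assume (C1) and (C2) in this section and the next, and write \(H_z=H-z\Lambda\).

\subsection{Limit Algebra}

A sequence \(Y\) of block matrices on \(\calE\) is \emph{banded} if \(Y_{r,s}=0\) whenever \(|r-s|\) exceeds some constant. Put
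\[
    |Y|=\sup_D\ \limsup_{\ell\to\infty}\|Y\Pi_{\leq D}\|.
\]
By bandedness, \(|Y^*|=|Y|\), \(|YY'|\leq|Y||Y'|\) and \(|Y^*Y|=|Y|^2\). Let \(\frA\) be the \(C^*\)-algebra obtained from the banded sequences with \(|Y|<\infty\) by dividing out the null sequences and completing. The corner \(\Pi\frA\Pi\) consists of bounded sequences of matrices on \(\calE_{\leq q}\), modulo those which tend to zero. The identity \(|Y|=\sup_D|Y\Pi_{\leq D}|\) extends to \(\frA\) by continuity.

Call a sequence of tensors \emph{spread} if it has a fixed number of legs, bounded \(\sigma\) and negligible \(v\). Let \(\frW\) be the set of finite sums of sequences \(W(T)\) with \(T\) spread. It is a \(*\)-algebra by~\eqref{eq:wick} and Lemma~\ref{lem:chain}. Proposition~\ref{prop:levels}, applied to real and imaginary parts, shows that \(|Y|<\infty\) on \(\frW\).

In particular, \(L\) defines a self-adjoint element of \(\frA\). Let \(\Sigma\) be its spectrum, and let \(G=G(z)\in\frA\) be its resolvent, for \(z\notin\Sigma\). For \(z\in\bbH\), the element \(\Pi G\Pi\) is represented by the actual compressed resolvents
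\[
    R(z)=\Pi(L-z)^{-1}\Pi .
\]
Indeed, for every polynomial \(p\),
\[
    \limsup\|(p(L)-(L-z)^{-1})\Pi\|\leq(\Im z)^{-1}\,|(L-z)p(L)-I|,
\]
and the right side tends to zero when \(p\) approaches \((x-z)^{-1}\) uniformly on \(\Sigma\).

\begin{lemma}\label{lem:multiplicative}
    For \(Y,Y'\in\frW\), we have \(\Phi(YY')=\Phi(Y)\Phi(Y')\) in \(\frA\).
\end{lemma}

\begin{proof}
    By~\eqref{eq:delete}, \(\Phi(Y)\) differs from \(Y\) in finitely many bounded blocks, so it lies in \(\frA\). It suffices to take \(Y=W(T)\) and \(Y'=W(T')\), of types \((r,s)\) and \((r',s')\). Let \(r''=r+(r'-s)_+\). By~\eqref{eq:delete},
    \[
        \Phi(Y)\Phi(Y')=Y\,\Pi_{>\max(s,r')}\,Y'=\Pi_{>r''}YY'.
    \]
    On each maximal term of~\eqref{eq:wick}, \(\Phi\) also acts as multiplication by \(\Pi_{>r''}\). Every block of every other term tends to zero by Lemma~\ref{lem:crossing}.
\end{proof}

For any \(Y\in\frA\), each block of \(\Phi(Y)\) is well defined and depends continuously on \(Y\). The following identities are understood block by block. Each block is a finite sum, because \(H_z=\Pi H_z\Pi\).

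\begin{lemma}\label{lem:identities}
    For \(z\notin\Sigma\) and \(Y\in\frW\),
    \begin{gather}
        \Lambda(I-H_zG)=0,\qquad\Phi(G)(I-H_zG)=\Lambda^\perp G,\label{eq:limit}\\
        (I-GH_z)\,\Phi(GYG)\,(I-H_zG)=G\,\Phi(Y)\,G.\label{eq:limit2}
    \end{gather}
\end{lemma}

\begin{proof}
    First regard \(G=-\sum_{k\geq0}z^{-k-1}L^k\) as a formal series with coefficients in \(\frW\). Since \(\Phi(L-z)=L-z-H_z\), we have
    \[
        \Phi(L-z)G=I-H_zG,\qquad G\Phi(L-z)=I-GH_z .
    \]
    The first identity follows from \(\Lambda\Phi(L-z)=0\). Lemma~\ref{lem:multiplicative} gives
    \[
        \Phi(G)\Phi(L-z)=\Lambda^\perp,\qquad\Phi(L-z)\Phi(GYG)\Phi(L-z)=\Phi(Y).
    \]
    Multiplying by \(G\) on the right, respectively on both sides, gives the other two identities as formal series. Each block of either side is analytic on the connected set \(\C\setminus\Sigma\), and the formal series is its expansion at infinity. The identities therefore hold on \(\C\setminus\Sigma\).
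\end{proof}

Define a quadratic map on matrices over \(\calE_{\leq q}\) by
\[
    \F(M)=(\Lambda+\Phi(M))(I-H_zM)-\Lambda^\perp M .
\]
Every solution of~\eqref{eq:HDE} satisfies \(\F(M)=0\). Conversely, suppose that \(\F(M)=0\) and that \(M\) is invertible. Then \(\Phi(M)(I-H_zM)=\Lambda^\perp M\), so \(\Phi(M)\) is invertible on the range of \(\Lambda^\perp\), and~\eqref{eq:HDE} follows. Compressing~\eqref{eq:limit} by \(\Pi\) gives
\begin{equation}\label{eq:residual}
    \|\F(R(z))\|\to0\qquad\text{for every }z\in\bbH .
\end{equation}

\subsection{Stability}

Fix \(z\in\bbH\). On matrices over \(\calE_{\leq q}\), define \(\K(B)=(I-RH_z)\Phi(B)(I-H_zR)\).

\begin{lemma}\label{lem:stability}
    For large \(\ell\), the map \(\mathrm{id}-\K\) is invertible, and the norm of its inverse is bounded.
\end{lemma}

\begin{proof}
    We show that for every sequence \(E\) with \(\|E\|\leq1\) there is a bounded sequence \(B\) with
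    \begin{equation}\label{eq:onto}
        \limsup\|(\mathrm{id}-\K)B-E\|\leq\tfrac12 .
    \end{equation}
    This suffices. If the lemma failed, then along a subsequence there would be linear functionals \(\phi\) of norm one with \(\|\phi\circ(\mathrm{id}-\K)\|\to0\). Choosing \(E\) with \(\phi(E)=1\) would contradict~\eqref{eq:onto}.

    \emph{Step 1: spread right-hand sides.} Suppose that \(E\) is a sequence of matrices on \(\calE_{\leq q}\) all of whose blocks are spread tensors. By~\eqref{eq:blocks} and Lemma~\ref{lem:chain}, the finitely many nonzero blocks of \(E'=(L-z)E(L-z)\) are spread as well. Hence \(Y=e^{\J}(E')\) belongs to \(\frW\), and \(Y-\Phi(Y)=E'\). Let \(B\) be a bounded sequence representing \(\Pi GYG\Pi\). By~\eqref{eq:limit2}, we have in \(\frA\)
    \[
        (\mathrm{id}-\K)B=\Pi G(Y-\Phi(Y))G\Pi=E .
    \]

    \emph{Step 2: general right-hand sides.} In this step all maps are truncated at level \(q\). Write \(\K=\Phi+\mathcal H\), where
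    \[
        \mathcal H(B)=-RH_z\Phi(B)-\Phi(B)H_zR+RH_z\Phi(B)H_zR,
    \]
    and set \(\K'=\mathcal He^{\J}\). Then \((\mathrm{id}-\K)e^{\J}=\mathrm{id}-\K'\), so
    \[
        (\mathrm{id}-\K)\,e^{\J}\sum_{k=0}^q(\K')^kE=E-(\K')^{q+1}E .
    \]
    Let \(\tilde E\) be obtained from \((\K')^{q+1}E\) by replacing each \(R\) with \(\Pi p(L)\Pi\). We can choose a fixed polynomial \(p\) so that \(\limsup\|\tilde E-(\K')^{q+1}E\|\leq1/2\). By Step 1, it remains to show that the blocks of \(\tilde E\) are spread.

    Expand \(\tilde E\) using~\eqref{eq:blocks}, writing each symmetrization as an average of permutations. We get a bounded number of terms. Each is an ordered product of one block of \(E\) and several spread tensors, with legs joined by wires. A wire joins two tensors, or joins a tensor to the left or right side of the block, or runs directly from one side to the other.

    Each of the \(q+1\) steps first adds at least one direct wire, through \(\Phi e^{\J}=e^{\J}-\mathrm{id}\). It then multiplies by \(H_z\) on the left, on the right, or on both sides. Multiplication by \(H_z\) on one side attaches to a block of \(H_z\) every wire which ended on that side. In particular, no direct wire survives the last step.

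    If no step multiplies on the left, the row level increases at every step. It then exceeds \(q\), and the term vanishes. The same holds on the right. Hence, in a nonzero term, all left legs of \(E\) are attached to earlier tensors and all right legs to later ones. Lemma~\ref{lem:chain} shows that such a term is spread.
\end{proof}

\subsection{Existence and Uniqueness}

\begin{proof}[Proof of Theorem~\ref{thm:properties}]
    For \(z\neq0\), the equation \(\F(M)=0\) is equivalent to
    \[
        M=-z^{-1}I-e^{\J}\bigl((\Phi(M)-z^{-1}\Lambda)HM\bigr).
    \]
    There are \(c,z_0>0\), independent of \(\ell\), such that for \(|z|>z_0\) the right side is a strict contraction of the ball \(\|M\|\leq c\). Its fixed point is analytic and equals \(-z^{-1}I+O(|z|^{-2})\). We enlarge \(z_0\) so that this fixed point is invertible and \(|G(z)|<c/2\) for \(|z|\geq z_0\). Any solution with \(M(i\eta)\to0\) agrees with the fixed point for large \(\eta\). This proves uniqueness.

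    For existence, put \(V=(\Lambda+\Phi(R))H_z+\Lambda^\perp\). By~\eqref{eq:residual}, \(VR=\Lambda+\Phi(R)+o(1)\). Therefore
    \[
        V(I-RH_z)=\Lambda^\perp+o(1),\qquad VR\Lambda=\Lambda+o(1).
    \]
    Adding these shows that \(V\) has a bounded inverse. The derivative of \(\F\) at \(R\) is
    \[
        \mathrm D\F(R)[B]=\Phi(B)(I-H_zR)-VB=-V(\mathrm{id}-\K)B+o(\|B\|).
    \]
    By Lemma~\ref{lem:stability}, it has a bounded inverse.

    The functions \(R\) are locally Lipschitz on \(\bbH\), uniformly in \(\ell\). So this bound and~\eqref{eq:residual} hold uniformly on compact subsets of \(\bbH\). The second derivative of \(\F\) is bounded. For large \(\ell\), the map
    \[
        B\mapsto B-\mathrm D\F(R)^{-1}\F(R+B)
    \]
    is therefore a strict contraction of a small ball. Its fixed point gives an analytic solution \(M\) of \(\F(M)=0\), with
    \begin{equation}\label{eq:close}
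        \|M(z)-R(z)\|\to0\quad\text{uniformly on compact subsets of }\bbH .
    \end{equation}

    Use this on \(\{|z|\leq2z_0,\ \Im z\geq\epsilon\}\). Where \(|z|>z_0\), the solution has norm at most \(c\), so it coincides with the first fixed point. The two solutions therefore define one analytic function on \(\{\Im z>\epsilon\}\).

    On compact subsets of \(\bbH\), \(\Im G\) is bounded below by a positive constant. By~\eqref{eq:close}, \(\Im M\succ0\) there for large \(\ell\). So \(M\) is invertible everywhere, and it solves~\eqref{eq:HDE}. Finally, \(M\Phi(M)^{-1}=I-MH_z\) and \(\Phi(M)^{-1}M=I-H_zM\). The stability operator is thus \(\mathrm{id}-\K+o(1)\), and Lemma~\ref{lem:stability} applies.
\end{proof}

\section{Proof of the Anisotropic Law and the Spectral Theorem}\label{sec:law}

This section proves Theorem~\ref{thm:law}.

\subsection{Concentration}

The first assertion of part (i) is~\eqref{eq:close}. In particular, \(\|\E(L-z)^{-1}-M_{0,0}(z)\|\to0\). The function \(L\mapsto\tr(U(L-z)^{-1})\) is \((\Im z)^{-2}\)-Lipschitz. Lemma~\ref{lem:concentration} with \(p=\lceil\log\ell\rceil\), Markov's inequality and the Borel--Cantelli lemma finish the proof of (i).

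\subsection{Limit Points of the Eigenvalues}

Let \(p\) be a polynomial with rational coefficients. By~\eqref{eq:wick} and Lemma~\ref{lem:chain}, the matrix \(p(L)\) satisfies (C1) and (C2). Apply Theorem~\ref{thm:edge} to constant multiples of \(\pm p(L)\), and let \(Q\to\infty\). Almost surely, for all such \(p\),
\[
    \limsup\|p(L)\|=|p(L)|=\max_\Sigma|p| .
\]
In particular \(\|L\|\) is bounded. The left side is then the maximum of \(|p|\) over the compact set of limit points of eigenvalues. By the Weierstrass theorem, this set equals \(\Sigma\).

\subsection{Spectral Support}

If \(\mathcal I\cap\Sigma=\emptyset\), then \(|\Im G(x+i\eta)|\leq\eta\operatorname{dist}(x,\Sigma)^{-2}\), and~\eqref{eq:gap} follows from~\eqref{eq:close}.

Conversely, assume~\eqref{eq:gap}. For \(f\in C_c(\mathcal I)\), we have in \(\frA\)
\begin{equation}\label{eq:inversion}
    f(L)=\lim_{\eta\downarrow0}\frac1{2\pi i}\int f(x)\bigl(G(x+i\eta)-G(x-i\eta)\bigr)\,\mathrm dx .
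\end{equation}
Applying this to \(|f|^2\) gives \(f(L)\Pi_r=0\) for \(r<q\). We show by induction that the same holds at every level.

Suppose that \(D\geq q-1\) and that \(f(L)\Pi_{\leq D}=0\) for all \(f\in C_c(\mathcal I)\). Then \(G(z)\Pi_{\leq D}=(1-f(L))G(z)\Pi_{\leq D}\). Taking \(f=1\) on larger and larger subintervals shows that \(\Pi_{\leq D}G\Pi_{\leq D}\) extends analytically to \((\C\setminus\R)\cup\mathcal I\).

The second identity in~\eqref{eq:limit}, together with its adjoint at \(\bar z\), gives
\[
    \Lambda^\perp G\Lambda^\perp=\Phi(G)-\Phi(G)\,(H-HGH)\,\Phi(G).
\]
Since \(H_{r,s}=0\) for \(r+s>q\), we have \(\Lambda^\perp H=\Lambda^\perp H\Pi_{<q}\). So the \((D+1,D+1)\) block of the right side involves only blocks of \(G\) at levels at most \(D\). It follows that \(G_{D+1,D+1}\) extends analytically to \((\C\setminus\R)\cup\mathcal I\). By~\eqref{eq:inversion} applied to \(|f|^2\), we get \(f(L)\Pi_{D+1}=0\).

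Thus \(|f(L)|=\sup_D|f(L)\Pi_{\leq D}|=0\) for all \(f\in C_c(\mathcal I)\), which means that \(\mathcal I\cap\Sigma=\emptyset\). \qed

\section{Proofs for Lipschitz Matrices and Random Features}\label{sec:lipschitz}

\subsection{Semigroup Estimates}

In this section \(Y(g)\) is a rectangular matrix of dimensions \(\ell^{O(1)}\), and \(\nn Y=(\E\|Y\|^2)^{1/2}\). Let \(S_t=e^{-t\calN}\) be the Ornstein--Uhlenbeck semigroup:
\[
    S_tY(g)=\E_hY(g_t),\qquad g_t=e^{-t}g+\sqrt{1-e^{-2t}}\,h,
\]
where \(h\) is an independent copy of \(g\). It contracts \(\nn\cdot\). Let \(DY\) denote the matrices \(\partial_cY\), stacked either as a block column or as a block row. A norm involving \(D\) means the maximum over these choices. We have \(DS_t=e^{-t}S_tD\).

With \(\kappa(t)=(e^{2t}-1)^{-1/2}\leq(2t)^{-1/2}\), we claim that
\begin{align}
    \nn{DS_tY}&\leq\kappa(t)\nn Y,\label{eq:reverse}\\
    \nn{\calN S_tY}&\leq C\kappa(t)\bigl(\nn{DY}+O(\log^{3/2}\ell)\nn{J_Y}\bigr),\label{eq:generator}\\
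    \nn{\calN S_tY}&\leq O(\sqrt{\log\ell})\,\kappa(t)\nn{DY},\label{eq:crude}
\end{align}
where \(C\) is universal. The first bound is Bessel's inequality applied to \(\partial_cS_tY=\kappa(t)\E_h[h_cY(g_t)]\). For the others, differentiation in \(t\) gives
\[
    \calN S_tY=\kappa(t)\,\E_h\sum_cg'_c\,\partial_cY(g_t),\qquad g'=\sqrt{1-e^{-2t}}\,g-e^{-t}h .
\]
The vectors \(g'\) and \(g_t\) are independent and standard Gaussian. Apply Jensen's inequality, and then~\eqref{eq:nck} conditionally on \(g_t\). Iterating~\eqref{eq:reverse} with \(t=1/k\) also gives
\begin{equation}\label{eq:higher}
    \nn{D^kS_1Y}\leq k^{k/2}\nn Y .
\end{equation}

Call \(Y\) \emph{slowly varying} if \(\nn{J_Y}\) is negligible. For fixed \(t>0\), this property is preserved by \(S_t\), \(DS_t\) and \(\calN S_t\). Indeed, the respective Jacobians are \(e^{-t}S_tJ_Y\), a row permutation of the block column \(e^{-t}DS_tJ_Y\), and \(e^{-t}(\calN+1)S_tJ_Y\). These are bounded using~\eqref{eq:reverse} and~\eqref{eq:crude}.

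\subsection{Polynomial Approximation}

\begin{proof}[Proof of Theorem~\ref{thm:lipschitz}]
    By scaling, assume \(K=1\). Constants \(C\) are universal. Integrating~\eqref{eq:generator}, and using that \(\kappa\) is integrable, we get
    \begin{equation}\label{eq:continuity}
        \limsup\nn L\leq C,\qquad\limsup\nn{L-S_tL}\leq C\sqrt t .
    \end{equation}
    The flattenings which define \(\sigma(T_k)\) are the matrices \(e^k\E D^kS_1L\). Those which define \(v(T_k)\) are the matrices \(e^{k-1}\E D^{k-1}S_1J_L\). By~\eqref{eq:higher}, each \(L_k\) satisfies (C1) and (C2). By Lemma~\ref{lem:concentration}, it is slowly varying.

    \emph{Step 1: analyticity.} For slowly varying \(Y\), \eqref{eq:reverse} and~\eqref{eq:generator} give \(\nn{\calN S_tY}\leq Ct^{-1}\nn Y+o(1)\). Iterating,
    \begin{equation}\label{eq:analytic}
        \limsup\nn{\calN^kS_tL}\leq C(Ck/t)^k .
    \end{equation}

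    \emph{Step 2: large times.} Fix \(Q\geq1\). Let \(Y=L-\sum_{k<Q}L_k\) and \(b_j(t)=\nn{D^jS_tY}\), for \(t\geq1\). Since \(D^QS_tY=D^QS_tL\), \eqref{eq:higher} and~\eqref{eq:continuity} give \(b_Q(t)\leq C^Q\sqrt{Q!}\,e^{-Qt}\) for large \(\ell\).

    For \(j<Q\), the matrix \(Y'=D^jS_tY\) has mean zero, so \(Y'=2\int_0^\infty\calN S_u(S_uY')\,\mathrm du\). We have \(DS_uY'=e^{ju}D^{j+1}S_{t+u}Y\). Also, \(\nn{J_{Y'}}\) is at most \(e^{-(j+1)t}\) times a negligible sequence. By~\eqref{eq:generator}, uniformly in \(t\geq1\),
    \[
        b_j(t)\leq C\int_0^\infty\kappa(u)e^{ju}\,b_{j+1}(t+u)\,\mathrm du+o(1)e^{-(j+1)t}.
    \]
    Now \(\int_0^\infty\kappa(u)e^{-(Q-j)u}\,\mathrm du\leq C(Q-j)^{-1/2}\). Downward induction on \(j\) gives
    \[
        b_j(t)\leq C^{2Q-j}\sqrt{\frac{Q!}{(Q-j)!}}\;e^{-Qt}+o(1)e^{-(j+1)t}.
    \]
    At \(j=0\), this reads
    \begin{equation}\label{eq:largetime}
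        \limsup\Bigl\|S_tL-\sum_{k<Q}e^{-kt}L_k\Bigr\|_{(2)}\leq(C^2e^{-t})^Q .
    \end{equation}

    \emph{Step 3: continuation.} For a bounded real sequence \(c=(c_k)\), let \(\nu(c)\) be the supremum of \(\limsup\nn{\sum_kc_kL_k}\) over all \(L\) satisfying (C3) with \(K=1\). This is a seminorm on the space where it is finite. Let \(\mathcal V\) be the closure of the finitely supported sequences, and put \(c(t)=(e^{-kt})_{k\geq0}\).

    By~\eqref{eq:analytic} and Taylor's formula, \(t\mapsto c(t)\) is real analytic on \((0,\infty)\) with respect to \(\nu\). By~\eqref{eq:largetime}, \(c(t)\in\mathcal V\) for large \(t\). Passing to the quotient by \(\mathcal V\), we see that \(c(t)\in\mathcal V\) for all \(t>0\). By~\eqref{eq:continuity}, also \(c(0)\in\mathcal V\). This gives multipliers, depending only on \(\epsilon\), for which \(\limsup\nn{L-L^\epsilon}\leq\epsilon\).

    The gradient of \(\|L-L^\epsilon\|\) is at most \(\|J_L\|+\|J_{L^\epsil�on}\|\). By Lemma~\ref{lem:concentration} and~\eqref{eq:poincare}, its fluctuations tend to zero almost surely and in \(L^2\). This gives the almost sure bound. With~\eqref{eq:hyper}, it also gives \(|\lambda_Q(L)-\lambda_Q(L^\epsilon)|\leq\epsilon+o(1)\) for each \(Q\). The last assertion now follows from Theorem~\ref{thm:edge} for \(L^\epsilon\).
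\end{proof}

\subsection{Test Error}

\begin{proof}[Proof of Theorem~\ref{thm:test}]
    The self-adjoint dilation of the matrix obtained by stacking \(A\) and \(\hat A\) satisfies (C3). By Theorems~\ref{thm:law} and~\ref{thm:lipschitz}, together with~\eqref{eq:continuity}, all feature matrices are almost surely eventually bounded by a constant independent of \(\epsilon\). On bounded sets, \(\Etest\) is Lipschitz in operator norm. Hence the test error \(E\) of the features \((A^\epsilon,\hat A^\epsilon)\) satisfies \(\limsup|E-\Etest|\leq C\epsilon\).

    Define
    \[
        F_n(s)=\min_w\bigl\{\|y-A^\epsilon w\|^2+s\|\hat y-\hat A^\epsilon w\|^2+\delta\|w\|^2\bigr\},
    \]
    and let \(w_0\) be the minimizer for \(s=0\). The objective equals \(F_n(0)+sE\) at \(w_0\). At \(w_0+u\) it is at least \(F_n(0)+sE+\delta\|u\|^2-2s\sqrt E\,\|\hat A^\epsilon\|\,\|u\|\). Therefore
    \[
        0\leq F_n(0)+sE-F_n(s)\leq s^2E\|\hat A^\epsilon\|^2/\delta .
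    \]
    Finally, block inversion gives \(F_n(s)=-i\sqrt\delta\,y_s^\top(L^{(s)}-i\sqrt\delta)^{-1}y_s\). By Theorem~\ref{thm:law}(i), \(F_n(s)-F(s)\to0\) almost surely for each \(s\in[0,1]\).
\end{proof}

\section{Concluding Remarks}\label{sec:conclusion}

For polynomial random matrices whose randomness is spread over many entries, one equation determines the anisotropic law and the limiting spectrum, and its stability is automatic. Lipschitz matrices reduce to this case with an arbitrarily small error in operator norm.

Several questions remain. Our laws are global, and we have not tracked rates in Theorem~\ref{thm:law}. A local law would require bounds on the stability operator as \(\Im z\to0\). The power of the logarithm in Theorem~\ref{thm:edge} depends on the accuracy, which is probably unnecessary. We also do not have a single limiting equation for a nonpolynomial matrix. Finally, the proofs use Gaussian inputs, and it would be useful to have a version for general independent variables.

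\appendix
\section{Preliminary Results}\label{sec:prelim}

\subsection{Gaussian Inequalities}

For \(p\geq2\) and locally Lipschitz \(f\), the Gaussian Poincar\'e inequality~\cite{Pisier86} states that
\begin{equation}\label{eq:poincare}
    \|f-\E f\|_{L^p}\leq C\sqrt p\,\|\nabla f\|_{L^p}.
\end{equation}
Hypercontractivity~\cite{Janson} and Minkowski's inequality give, for \(u\in\calE_{\leq Q}\),
\begin{equation}\label{eq:hyper}
    (\E\|u\|^4)^{1/2}\leq3^Q\,\E\|u\|^2 .
\end{equation}
Let \(X=\sum_cg_cA_c\) have both dimensions at most \(N\), where \(N\geq2\). Then
\begin{equation}\label{eq:nck}
    (\E\|X\|^2)^{1/2}\leq C\min\bigl\{\sigma(X)\sqrt{\log N},\ \sigma(X)+v(X)\log^{3/2}N\bigr\}.
\end{equation}
These are the noncommutative Khintchine inequality and its refinement~\cite[(1.2), Corollary 2.2 and Lemma 2.5]{BBvH}, combined with the equivalence of Gaussian moments. They are used only in Section~\ref{sec:lipschitz}.

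\subsection{Products of Tensors}

A \emph{chain} is obtained by multiplying tensors \(U_1,\dots,U_k\) as matrices, in this order, and contracting some pairs of legs which belong to different factors. The remaining legs are \emph{free}.

\begin{lemma}\label{lem:chain}
    A chain \(U\) satisfies
    \[
        \sigma(U)\leq\prod_j\sigma(U_j),\qquad v(U)\leq\max_i\ v(U_i)\prod_{j\neq i}\sigma(U_j),
    \]
    where the maximum is over factors with a free leg. Suppose that one distinguished factor has no free legs. In both bounds, its \(\sigma\) may then be replaced by the norm of a single flattening: the one which groups with the row the legs attached to earlier factors, and with the column those attached to later factors.
\end{lemma}

\begin{proof}
    A flattening of \(U\) which separates row and column is a product of such flattenings of the \(U_j\), tensored with identities and composed with permutations of indices. In each factor, the legs attached to earlier factors go with the row, and those attached to later factors go with the column. This proves the assertions about \(\sigma\).

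    For \(v\), contract a nonempty set of free legs against a unit vector \(x\). We must bound the Euclidean norm of the result. Choose a factor \(U_i\) which carries one of these legs. Contracting \(x\) with \(U_i\) along their common legs gives an array of Euclidean norm at most \(v(U_i)\). Now absorb the other factors one at a time, moving outward from \(U_i\), first on one side and then on the other. Absorbing \(U_j\) contracts exactly one of its two matrix indices, so it multiplies the norm by at most \(\sigma(U_j)\). If the side containing the distinguished factor is treated last, that factor enters through the stated flattening or its transpose.
\end{proof}

\end{document}
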